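# Dynamic Streaming Algorithms for Estimating Graph Costs Might as Well Sample Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi, Shah, and Wang (NeurIPS 2023) showed that the cost of correlation clustering can be estimated in polylogarithmic space, even in dynamic streams, once an additive error of $\delta n^2$ is allowed. Their algorithms essentially inspect a small random induced subgraph. A streaming algorithm sees every edge, so one might expect other techniques to go much further.

We prove that they do not, for any cost function. Let $f$ be an isomorphism-invariant graph parameter that changes by at most one when an edge is edited. Every $p$-pass, $s$-bit dynamic streaming algorithm that approximates $f$ with factor $\alpha$ and additive error $\delta n^2$ can be simulated from the subgraph induced by $\mathrm{poly}(ps\alpha/\delta)$ random vertices. The simulation has the same factor $\alpha$ and additive error $3\delta n^2$. Dynamic streaming space and vertex sample complexity are therefore polynomially equivalent for all of these problems.

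We then consider editing problems for hereditary properties closed under blow-ups, of which correlation clustering is one. Such a problem has a $\mathrm{poly}(\log n,1/\delta)$-space additive estimator exactly when the property is easily testable. Editing to a triangle-free graph or to a perfect graph has no such estimator, even with space $n^{1/25}\cdot\mathrm{poly}(1/\delta)$.

## 1 Introduction

Correlation clustering asks for a partition of a complete graph with $(+)$ and $(-)$ edges that disagrees with as few labels as possible. Its optimal cost is the edit distance from the graph of $(+)$ edges to a disjoint union of cliques. Many other quantities behave similarly, in that editing one edge changes them by at most one. Examples are the maximum cut, the minimum bisection, and the edit distance to any graph property.

Writing down a solution to such a problem takes $\Omega(n)$ bits, but its *value* may be much cheaper to find. Assadi, Shah, and Wang [ASW23] asked how well polylogarithmic-space streaming algorithms can estimate the correlation clustering cost. They obtained a constant factor with additive error $\delta n^2$, and their algorithms also work on a dynamic stream of the $(+)$ edges. The question has since been studied in node-arrival streams [LVZ26].

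Apart from some degree counters, both algorithms of [ASW23] look only at pairs inside a random vertex set. Vertex sampling also underlies earlier estimators for correlation clustering [BGK13] and estimators for the maximum cut [BDV18, BK26]. Yet the streaming model offers much more. In polylogarithmic space, one can count edges exactly, fingerprint a neighborhood, estimate norms of linear images of the adjacency matrix, and adapt these measurements over several passes. This leads to the following question:

> *For estimating a graph cost up to additive error $\delta n^2$, can a small-space **streaming** algorithm do substantially better than **sampling vertices**?*

The known general theorems stop short of this question. Turnstile algorithms can be converted into linear sketches under various hypotheses [LNW14, AHLW16, HLY19], but the resulting sketch may depend on every edge. Certain property testers can be converted into streaming algorithms [CFPS20], which is the opposite direction. For the specific task of counting subgraphs in bounded-degree graphs, sampling is known to be essentially optimal among sketches [KKP18]. To our knowledge, no earlier result converts arbitrary streaming estimators for graphs into sampling algorithms.

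We give such a conversion, which answers the question for dynamic streams.

### 1.1 Our Contributions

A *cost function* is a nonnegative, isomorphism-invariant graph parameter $f$ that changes by at most one under an edge edit. An $(\alpha,\beta)$-approximation of $f(G)$ is a number in $[f(G),\ \alpha f(G)+\beta]$.

> **Result 1.** Suppose a $p$-pass, $s$-bit dynamic streaming algorithm gives an $(\alpha,\delta n^2)$-approximation of a cost function. Then an $(\alpha,3\delta n^2)$-approximation can be computed from the subgraph induced by $O\big((ps+\log(\alpha/\delta))^{10}(\alpha/\delta)^4\big)$ random vertices.

The bound has no explicit dependence on $n$. Conversely, a sample of $q$ vertices can be maintained in one pass with $O(q^2+q\log n)$ bits. A single sketch, the random induced subgraph, is thus optimal up to a polynomial for every cost function. Extra passes give at most a polynomial advantage, and so does quantum memory (Remark 3.2).

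Result 1 also turns every sampling lower bound into a multi-pass streaming lower bound. For constant $\alpha$ and $\delta$, a problem that needs $q$ sampled vertices needs $ps=\Omega(q^{1/10})$.

Many costs scale quadratically when each vertex is replaced by several copies of itself. We call these costs *scalable* (Definition 5.1). For them the simulation can be iterated, and the dependence on $n$ disappears.

> **Result 2.** Suppose a scalable cost function has dynamic streaming $(1,\delta n^2)$-approximations with $ps\le n^{1/25}\cdot\mathrm{poly}(1/\delta)$. Then $\mathrm{poly}(1/\delta)$ sampled vertices suffice, and hence so do one pass and $\mathrm{poly}(1/\delta)\cdot\log n$ bits.

Combining this with a recent theorem of Carenini and Seth [CS26], we characterize the relatives of correlation clustering that have small-space estimators. A hereditary property $\mathcal P$ is *easily testable* if, whenever $G$ is at distance at least $\delta n^2$ from $\mathcal P$, a random set of $\mathrm{poly}(1/\delta)$ vertices induces a graph outside $\mathcal P$ with probability at least $2/3$.

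> **Result 3.** Let $\mathcal P$ be hereditary and closed under blow-ups. The edit distance to $\mathcal P$ has dynamic streaming $(1,\delta n^2)$-approximations with $\mathrm{poly}(\log n,1/\delta)$ space and passes if and only if $\mathcal P$ is easily testable. For triangle-free graphs and for perfect graphs, even $ps\le n^{1/25}\cdot\mathrm{poly}(1/\delta)$ is impossible.

**Scope.** Our streams have polynomial length, never delete an absent edge, and end in a simple graph. They may hold parallel copies of an edge in between, and the proof needs this. We make no claim about algorithms that are correct only on insertion-only streams, or only on streams that announce the final label of each pair. We have not optimized the exponents.

### 1.2 Our Techniques

The simulator samples $q$ vertices and blows their induced subgraph up to $n$ vertices. It then perturbs a $\delta$ fraction of the pairs and runs the streaming algorithm on the result. The blow-up may be very far from $G$ in edit distance. We show that the algorithm nevertheless cannot tell it from a perturbed random relabeling of $G$.

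**The polynomial method.** Replacing a random permutation by a function of small range is an idea from quantum query complexity [AS04, Zha12]. Chailloux [Cha19] used it to simulate quantum algorithms for symmetric functions, and Ben-David et al. [BCG+20] extended it to graph properties. Those arguments rely on acceptance probabilities being low-degree polynomials. That fails in streams, where one bit computes the parity of all edges. We start from a weaker, standard fact in communication complexity (see [LS09]): the Fourier coefficients of the acceptance probability have total magnitude $2^{O(ps)}$. The next two steps bridge this gap.

**Removing large frequencies.** Independent edge noise leaves the number of edges known to within $O(n)$, which can already expose the blow-up. We use noise that also perturbs every degree and the overall density. It suppresses a frequency exponentially unless its entries, row sums, and total sum are all small in Euclidean norm.

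**Collapsing one batch at a time.** We move from the permutation to the blow-up in small random batches of vertices. A surviving frequency has only a few heavy vertices in each batch. The other vertices of the batch contribute a phase small enough for a Taylor expansion. So each step is described by a low-degree polynomial with exponentially small error, and this error absorbs the factor $2^{O(ps)}$.

## 2 Preliminaries

### 2.1 Notation

Let $N=\binom n2$. We identify graphs on $[n]$ with vectors in $\{0,1\}^N$ and write $\mathrm{dist}$ for Hamming distance. For $\xi:[n]\to[n]$, the graph $G^\xi$ contains $uv$ exactly when $\xi(u)\xi(v)$ is an edge of $G$. In particular, $uv$ is a non-edge if $\xi(u)=\xi(v)$.

We write $\|a\|$ for the Euclidean norm of a vector and $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$ for a random variable. The indicator vector of a set $B$ is $\mathbf 1_B$.

For a *frequency* $\theta\in\mathbb R^N$, let $\langle\theta,x\rangle=\sum_e\theta_ex_e$ and $\chi_\theta(x)=e^{\mathrm i\langle\theta,x\rangle}$. A function on $\{0,1\}^N$ has *Fourier weight at most $W$* if it is a finite sum $\sum_jc_j\chi_{\theta_j}$ with $\sum_j|c_j|\le W$. We may always take $\theta_j\in[-\pi,\pi]^N$.

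We also view $\theta$ as a symmetric matrix with zero diagonal and rows $\theta_u$. Define
$$w(\theta)=\sum_e\theta_e^2,\qquad r_0=\sum_e\theta_e,\qquad r_u=\sum_v\theta_{uv}\quad(u\in[n]),$$
$$\|\theta\|_*^2=\sum_{u=1}^n\big(\|\theta_u\|^2+r_u^2\big)+\Big(\sum_{u=1}^nr_u\Big)^2=2w(\theta)+\sum_{u=1}^nr_u^2+4r_0^2 .$$
The norm $\|\cdot\|_*$ comes from an inner product. If $\theta$ has a single nonzero coordinate $e$, then $\|\theta\|_*^2=8\theta_e^2$.

### 2.2 Problem Definition

**Problem 1** (Graph Cost Estimation). Fix an isomorphism-invariant function $f\ge0$ such that $|f(G)-f(G')|\le\mathrm{dist}(G,G')$ for all graphs on a common vertex set. Given $G$, output an $(\alpha,\delta n^2)$-approximation of $f(G)$.

A *$q$-sample algorithm* knows $n$ and sees only $G[Q]$ for a uniformly random set $Q$ of $q$ vertices.

### 2.3 The Streaming Model

A dynamic stream is a sequence of insertions and deletions of copies of edges. Multiplicities stay nonnegative, and at the end they form a graph in $\{0,1\}^N$. For correlation clustering, this is the graph of $(+)$ edges.

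An $s$-bit algorithm retains $s$ bits between consecutive updates. Its computation and random bits are free. We require correctness only on streams of length at most $n^5$.

A $q$-sample algorithm runs in one pass by storing $Q$ and one parity counter for each pair in $Q$.

### 2.4 Standard Technical Tools

**Proposition 2.1** ([Rio09]). *For martingale differences $d_1,\dots,d_n$ and $m\ge2$, we have $\|\sum_jd_j\|_m^2\le(m-1)\sum_j\|d_j\|_m^2$.*

**Proposition 2.2** ([BBLM05, Theorem 2]). *Let $Z$ be a function of independent variables $I=(I_1,\dots,I_n)$, and let $Z_u$ be its value after $I_u$ is resampled. Put $V=\sum_u\mathbb E[(Z-Z_u)^2\mid I]$. For $m\ge2$, we have $\|Z-\mathbb EZ\|_m\le4\sqrt m\,\|\sqrt V\|_m$.*

**Proposition 2.3** (Markov's inequality for polynomials). *A real polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le(2d^2/\ell)\max|P|$ on any interval of length $\ell$.*

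## 3 An Algorithm based on Random Blow-ups

In this section, we give the simulation behind Result 1. Its formal guarantee is the following.

**Theorem 1.** *Let $f$ be a cost function, $\alpha\ge1$, and $\delta,\eta\in(0,1/2]$. Suppose a $p$-pass, $s$-bit dynamic streaming algorithm $\mathcal A$ gives an $(\alpha,\delta n^2)$-approximation of $f$ on $n$-vertex graphs with failure probability at most $\varepsilon$. Then a $q$-sample algorithm gives an $(\alpha,3\delta n^2)$-approximation with failure probability at most $\varepsilon+4\eta$, where*
$$q=O\!\left(\Big(ps+\log\frac{\alpha}{\delta\eta}\Big)^{10}\cdot\frac{\alpha^4}{\delta^4\eta}\right).$$

Choose distinct uniformly random vertices $v_1,\dots,v_q$ and an independent uniformly random map $c:[n]\to[q]$. Put $\xi(u)=v_{c(u)}$. We call $G^\xi$ the *random $q$-blow-up* of $G$. It can be built from the subgraph induced by $v_1,\dots,v_q$. The main ingredient is the next theorem, which we prove in Section 4.

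**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $S\ge1$, $\delta,\eta\in(0,1/2]$, and*
$$C\Big(S+\log\frac1{\delta\eta}\Big)^{10}\frac1{\delta^4\eta}\le q\le n .$$
*There is a random perturbation $\mathsf{Noise}$ of graphs on $[n]$, depending only on $n,S,\delta,\eta$, with two properties.*

1. *For every $x$, we have $\mathrm{dist}(x,\mathsf{Noise}(x))\le\delta n^2$ with probability at least $1-\eta$.*
2. *Let $G$ be any graph, $\sigma$ a uniform permutation, and $G^\xi$ the random $q$-blow-up. Every $F:\{0,1\}^N\to[0,1]$ of Fourier weight at most $2^S$ satisfies*
$$\big|\mathbb EF(\mathsf{Noise}(G^\sigma))-\mathbb EF(\mathsf{Noise}(G^\xi))\big|\le\eta .$$

### 3.1 The Fourier weight of a streaming algorithm

Let $R=\lceil N/\eta\rceil$. For a graph $x$, define $\mathsf{Stream}(x)$ as follows. Draw $z\in\{0,\dots,R-1\}^N$ uniformly. Insert $x_e+z_e$ copies of every pair $e$, and then delete $z_e$ copies of every pair $e$, using a fixed order of the pairs. In the range of Theorem 2 we have $\eta\ge1/n$, so the stream has length at most $2NR\le n^5$.

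**Lemma 3.1.** *For every set $I$ of outputs, there is a function $F:\{0,1\}^N\to[0,1]$ of Fourier weight at most $2^{2ps}$ such that $|F(x)-\Pr[\mathcal A(\mathsf{Stream}(x))\in I]|\le\eta$ for all $x$.*

*Proof.* Identify $\{0,\dots,R-1\}$ with $\mathbb Z_R$. For $a,z\in\mathbb Z_R^N$, let $h(a,z)$ be the probability that the output lies in $I$ when the stream inserts $a$ and then deletes $z$. Some of these streams are illegal, so we complete the transition rules of $\mathcal A$ arbitrarily on its $2^s$ states.

Fix the random bits. The states at the ends of the $2p$ half-passes determine the output. The inputs $(a,z)$ that produce a given sequence of these states form a product set. Hence $h$ is an average of sums of at most $2^{2ps}$ products $g(a)g'(z)$, where $g$ and $g'$ are real and bounded by one in absolute value.

Define $F(x)=\mathbb E_z\,h((x+z)\bmod R,\ z)$. Fourier expansion over $\mathbb Z_R^N$ gives
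$$\mathbb E_z\,g(x+z)g'(z)=\sum_{k\in\mathbb Z_R^N}\widehat g(k)\,\overline{\widehat{g'}(k)}\;\chi_{2\pi k/R}(x).$$
By Cauchy–Schwarz and Parseval, these coefficients have total magnitude at most one. This bounds the Fourier weight of $F$. Reduction modulo $R$ matters only if some $z_e$ equals $R-1$, which has probability at most $N/R\le\eta$. $\square$

**Remark 3.2.** For a quantum algorithm with $s$ qubits, each half-pass is a quantum channel. In the Pauli basis, a channel is a real $4^s\times4^s$ matrix with entries in $[-1,1]$. Expanding the product of these matrices writes $h$ as a sum of $2^{4ps}$ bounded products $g(a)g'(z)$. So Lemma 3.1 holds with weight $2^{4ps}$, and Theorem 1 holds unchanged.

### 3.2 The simulation

Take $\mathsf{Noise}$ and the least admissible $q$ from Theorem 2, with parameters $2ps$, $\delta/\alpha$, and $\eta$. If this $q$ exceeds $n$, we read the whole graph instead.

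---

**Algorithm 1. Simulating $\mathcal A$ from a vertex sample**

**Pre-Processing:** Sample distinct vertices $v_1,\dots,v_q$.

**During the Stream:** Maintain the subgraph they induce.

**Post-Processing:**

1. Build the random $q$-blow-up $G^\xi$.
2. Run $\mathcal A$ on $\mathsf{Stream}(\mathsf{Noise}(G^\xi))$.
3. Output its answer plus $\delta n^2/\alpha$.

---

**Finalizing the proof of Theorem 1.** By Lemma 3.1 and Theorem 2, every set $I$ of outputs satisfies
$$\Big|\Pr\big[\mathcal A(\mathsf{Stream}(\mathsf{Noise}(G^\sigma)))\in I\big]-\Pr\big[\mathcal A(\mathsf{Stream}(\mathsf{Noise}(G^\xi)))\in I\big]\Big|\le3\eta. \tag{1}$$
Take $I=[f(G)-\delta n^2/\alpha,\ \alpha f(G)+2\delta n^2]$. With probability at least $1-\eta$, the value $f(\mathsf{Noise}(G^\sigma))$ is within $\delta n^2/\alpha$ of $f(G)$. The first probability in (1) is therefore at least $1-\varepsilon-\eta$, and the second is at least $1-\varepsilon-4\eta$. Adding $\delta n^2/\alpha$ to a number in $I$ gives an $(\alpha,3\delta n^2)$-approximation. $\square$

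## 4 A Lower Bound for Detecting a Random Blow-up

In this section, we prove Theorem 2. Throughout, let
$$m=\Big\lceil C_1\Big(S+\log\frac1{\delta\eta}\Big)\Big\rceil\ge2,$$
where $C_1$ is a large absolute constant. We aim for errors of order $e^{-m}$ on each frequency, since they will be multiplied by $2^S$.

Section 4.1 constructs the noise. Section 4.2 proves a moment bound for randomly relabeled graphs. Section 4.3 uses that bound in a hybrid argument.

### 4.1 A tool for removing large frequencies

Let $c_*\in(0,1)$ be the absolute constant of Claim 4.2 below, and set
$$M=\lceil m/c_*\rceil,\qquad\mu=\frac{\delta}{3M},\qquad\Lambda=(40/\mu)^2=O(m^2/\delta^2).$$

---

**Algorithm 2. $\mathsf{Noise}$**

Perform $M$ independent rounds of the following steps.

1. Each pair $uv$ independently chooses an *owner*. The owner is $u$, $v$, or the extra symbol $0$, with probability $\mu$ each. With the remaining probability, the pair has no owner.
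2. Each $o\in\{0,\dots,n\}$ independently draws $b_o$ uniformly from $[1/4,3/4]$.
3. Each pair owned by $o$ is overwritten by an independent $\mathrm{Bernoulli}(b_o)$ bit.

---

Each pair is owned in some round with probability at most $\delta$, independently of other pairs. By Chebyshev's inequality, more than $2\delta N$ pairs change with probability at most $1/(\delta N)\le\eta$. Since $2\delta N\le\delta n^2$, this proves the first part of Theorem 2.

**Lemma 4.1.** *For every $\theta\in[-\pi,\pi]^N$, the function $x\mapsto\mathbb E\chi_\theta(\mathsf{Noise}(x))$ is pointwise within $2e^{-m}$ of a sum $\sum_jc_j\chi_{\theta_j}$ in which $\sum_j|c_j|\le1$ and $\|\theta_j\|_*^2\le\Lambda$ for all $j$.*

We first study a single round. Let $\omega$ be its assignment of owners, and let $\theta^\omega$ be $\theta$ with the owned coordinates set to zero. Conditioned on $\omega$, the expected value of $\chi_\theta$ after the round is $g(\theta,\omega)\,\chi_{\theta^\omega}(x)$, where
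$$g(\theta,\omega)=\mathbb E\Big[\exp\Big(\mathrm i\sum_{e\text{ owned}}\theta_ey_e\Big)\ \Big|\ \omega\Big]$$
and the $y_e$ are the new bits. Call $\theta$ *quiet* if
$$\mu\,w(\theta)+\mu^2\sum_{o=0}^nr_o^2\le1 .$$

**Claim 4.2.** *There is an absolute constant $c_*\in(0,1)$, independent of $\mu\le1/3$, such that $\mathbb E_\omega|g(\theta,\omega)|\le1-c_*$ whenever $\theta\in[-\pi,\pi]^N$ is not quiet.*

*Proof.* Write $\operatorname{sinc}t=(\sin t)/t$. We have $|\operatorname{sinc}t|\le\exp(-\Omega(\min\{1,t^2\}))$. So there is an absolute $c_1\in(0,1)$ such that $\prod_o|\operatorname{sinc}(t_o/4)|\le1-c_1$ for every vector $t$ with $\|t\|\ge1/2$. Put $c_0=c_1/40$.

*Case 1: $\mu w(\theta)\ge c_0$.* For $b\in[1/4,3/4]$,
$$|1-b+be^{\mathrm i\theta_e}|^2=1-2b(1-b)(1-\cos\theta_e)\le1-\frac{3\theta_e^2}{4\pi^2}.$$
Conditioning on the $b_o$ gives $|g|\le\prod_{e\text{ owned}}(1-\theta_e^2/30)$. Hence
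$$\mathbb E|g|\le\prod_e(1-\mu\theta_e^2/10)\le e^{-c_0/10}.$$

*Case 2: $\mu w(\theta)<c_0$.* Let $t_o$ be the sum of $\theta_e$ over the pairs owned by $o$, and let $w_\omega=\sum_{e\text{ owned}}\theta_e^2$. Given $\omega$ and the $b_o$, the phase $X=\sum_{e\text{ owned}}\theta_ey_e$ has mean $\sum_ob_ot_o$ and variance at most $w_\omega/4$. We use $|\mathbb Ee^{\mathrm iX}-e^{\mathrm i\mathbb EX}|\le\operatorname{Var}(X)/2$ and then average over the $b_o$. This gives
$$|g|\le\prod_o|\operatorname{sinc}(t_o/4)|+w_\omega/8 .$$

Over the choice of $\omega$, we have $\mathbb Et=\mu(r_0,\dots,r_n)$. Since $\theta$ is not quiet, $\|\mathbb Et\|\ge\sqrt{1-c_0}\ge0.9$. Both $\mathbb E\|t-\mathbb Et\|^2$ and $\mathbb Ew_\omega$ are at most $3\mu w(\theta)<3c_0$. Therefore $\Pr[\|t\|<1/2]\le3c_0/0.4^2<19c_0$, and
$$\mathbb E|g|\le1-c_1+20c_0=1-c_1/2 .\qquad\square$$

*Proof of Lemma 4.1.* List the owner assignments $\omega_1,\dots,\omega_M$ from the last round to the first. Let $\theta^{(0)}=\theta$ and $\theta^{(j)}=(\theta^{(j-1)})^{\omega_j}$. Then
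$$\mathbb E\chi_\theta(\mathsf{Noise}(x))=\mathbb E\big[\Gamma\cdot\chi_{\theta^{(M)}}(x)\big],\qquad\Gamma=\prod_{j=1}^Mg(\theta^{(j-1)},\omega_j).$$
Since $|\Gamma|\le1$, it suffices to show that the outcomes with $\|\theta^{(M)}\|_*^2>\Lambda$ contribute at most $2e^{-m}$ to $\mathbb E|\Gamma|$.

Consider the outcomes in which none of $\theta^{(0)},\dots,\theta^{(M-1)}$ is quiet. By Claim 4.2 and successive conditioning, they contribute at most $(1-c_*)^M\le e^{-m}$.

For the other outcomes, condition on the history up to the first quiet frequency $\varphi$. Then $w(\varphi)\le1/\mu$ and $\|\varphi\|_*^2\le4/\mu^2$. The frequency $\theta^{(M)}$ keeps each coordinate of $\varphi$ independently, with a common probability. So $Z=\|\theta^{(M)}\|_*$ satisfies
$$\mathbb EZ^2\le\|\varphi\|_*^2+\tfrac14\cdot8w(\varphi)\le6/\mu^2 .$$
Proposition 2.2 applies with $V\le8w(\varphi)\le8/\mu$. As $m\le1/\mu$, it gives $\|Z-\mathbb EZ\|_m\le12/\mu$. Hence $Z\le(\sqrt6+12e)/\mu<40/\mu$ except with probability $e^{-m}$. $\square$

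### 4.2 A tool for randomly relabeled graphs

Fix a partition of $[n]$ into *blocks*. A permutation is *admissible* if it maps each block to itself.

**Lemma 4.3.** *Let $x$ be a random graph whose distribution is invariant under admissible permutations. For $\varphi\in\mathbb R^N$, put $\ell_u=\|\varphi_u\|+\sum_B|\varphi_u^\top\mathbf 1_B|$, where $B$ ranges over the blocks. Then*
$$\|\langle\varphi,x\rangle\|_m\le\sum_{B,B'}|\mathbf 1_B^\top\varphi\mathbf 1_{B'}|+8m\|\ell\| .$$

The proof applies the following martingale estimate twice.

**Claim 4.4.** *Let $\sigma$ be a uniform admissible permutation and $\beta\in\mathbb R_{\ge0}^n$. Suppose that $\|Z(\sigma)-Z(\sigma\circ(u\,v))\|_m\le\beta_u+\beta_v$ whenever $u$ and $v$ share a block. Then $\|Z-\mathbb EZ\|_m\le2\sqrt m\,\|\beta\|$.*

*Proof.* Reveal the values $\sigma(u)$ in decreasing order of $\beta_u$. At the step for $u$, choose $v$ uniformly among $u$ and the later vertices of its block. Given everything revealed up to and including $\sigma(u)$, the permutation $\sigma\circ(u\,v)$ is uniform among those that agree with the values revealed before $u$.

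The Doob martingale difference at this step is thus a conditional expectation of $Z(\sigma)-Z(\sigma\circ(u\,v))$. Its $m$-norm is at most $2\beta_u$, because $\beta_v\le\beta_u$. Proposition 2.1 completes the proof. $\square$

*Proof of Lemma 4.3.* By invariance, it suffices to treat $x=Y^\sigma$ for a fixed graph $Y$ and a uniform admissible $\sigma$.

First fix a vertex $u$ and a vector $a\in\mathbb R^n$ with $a_u=0$, and condition on $\sigma(u)$. The conditional mean of $\sum_za_zY_{\sigma(u)\sigma(z)}$ is at most $\sum_B|a^\top\mathbf 1_B|$ in absolute value. Swapping two vertices $z,z'\ne u$ changes this sum by at most $|a_z|+|a_{z'}|$. Claim 4.4, applied to the remaining vertices, gives
$$\Big\|\sum_za_zY_{\sigma(u)\sigma(z)}\Big\|_m\le2\sqrt m\Big(\|a\|+\sum_B|a^\top\mathbf 1_B|\Big). \tag{2}$$

Now let $Z(\sigma)=\langle\varphi,Y^\sigma\rangle$, and let $u\neq v$ share a block. Put $a_u=a_v=0$, and $a_z=\varphi_{uz}-\varphi_{vz}$ for all other $z$. Then
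$$Z(\sigma)-Z(\sigma\circ(u\,v))=\sum_za_z\big(Y_{\sigma(u)\sigma(z)}-Y_{\sigma(v)\sigma(z)}\big).$$
We have $\|a\|\le\|\varphi_u\|+\|\varphi_v\|$. We also have $a^\top\mathbf 1_B=(\varphi_u-\varphi_v)^\top\mathbf 1_B$ for every block $B$, because the two omitted entries lie in the same block and cancel.

By (2), the displayed difference has $m$-norm at most $4\sqrt m(\ell_u+\ell_v)$. Claim 4.4 now yields $\|Z-\mathbb EZ\|_m\le8m\|\ell\|$.

Finally, for $u\ne v$, the number $\mathbb EY_{\sigma(u)\sigma(v)}\in[0,1]$ depends only on the blocks of $u$ and $v$. Hence $|\mathbb EZ|\le\sum_{B,B'}|\mathbf 1_B^\top\varphi\mathbf 1_{B'}|$. $\square$

### 4.3 The hybrid argument

Let $\gamma\in(0,1)$ be a small absolute constant, fixed in Claim 4.7, and put
$$T=\lceil2m\Lambda/\gamma^2\rceil=O(m^3/\delta^2).$$
Split $[q]$ into sets $K_1,\dots,K_T$ with sizes between $q/(2T)$ and $2q/T$. For the uniform map $c:[n]\to[q]$, the $j$-th *batch* is $U_j=c^{-1}(K_j)$.

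Let $\sigma$ be an independent uniform permutation of $[n]$. For a partition $\Pi$ of $[n]$, let $\xi_\Pi(u)$ be the image under $\sigma$ of the least vertex in the part containing $u$. We call $\xi_\Pi(u)$ the *label* of $u$. The parts thus receive distinct uniformly random labels.

Let $\Pi_j$ group the vertices of $U_1\cup\dots\cup U_j$ by their value of $c$, and leave all other vertices as singletons. *Hybrid $j$* is the graph $G^{\xi_{\Pi_j}}$. Hybrid $0$ is $G^\sigma$, and hybrid $T$ is distributed as the random $q$-blow-up.

Fix $j$, and write $U=U_j$ and $O=[n]\setminus U$. Each vertex lies in $U$ independently with probability
$$\rho=|K_j|/q\le\gamma^2/(m\Lambda).$$
For a positive integer $k$, define the random graph $x^{(k)}=G^{\xi_\Pi}$ as follows. On $O$, the partition $\Pi$ agrees with $\Pi_{j-1}$. On $U$, it consists of the classes of a fresh uniform coloring with $k$ colors. For $k=\infty$, it consists of singletons on $U$. Then $x^{(\infty)}$ is hybrid $j-1$, and $x^{(|K_j|)}$ is distributed as hybrid $j$.

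**Lemma 4.5.** *If $\|\theta\|_*^2\le\Lambda$, then there is a complex polynomial $P_\theta$ of degree at most $5m$ such that*
$$\big|\mathbb E\chi_\theta(x^{(k)})-P_\theta(1/k)\big|\le2e^{-m}\qquad\text{for all }k\in\{1,2,\dots\}\cup\{\infty\}.$$

To prove the lemma, let $a_u=(\theta_u,r_u)\in\mathbb R^{n+1}$. For every vertex set $W$,
$$\sum_{u\in W}a_u=\big(\theta\mathbf 1_W,\ \mathbf 1^\top\theta\mathbf 1_W\big). \tag{3}$$
By the definition of $\|\theta\|_*$, we have $\sum_u\|a_u\|^2\le\Lambda$ and $\|\sum_ua_u\|^2\le\Lambda$.

Put $\kappa=\gamma/m$, so that $\rho\Lambda\le m\kappa^2$. Let $H=\{u:\|a_u\|>\kappa\}$ be the set of *heavy* vertices. Split the batch into $J=U\cap H$ and $L=U\setminus H$. We measure the light part $L$ by
$$X_1=\sum_{u\in L}\|a_u\|^2,\qquad X_2=\Big\|\sum_{u\in L}a_u\Big\|,\qquad X_3=\mathbf 1_L^\top\theta\mathbf 1_L .$$

**Claim 4.6.** *We have $\Pr[|J|>3m]\le e^{-m}$, and*
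$$\|X_1\|_m\le e\gamma^2/m,\qquad\|X_2\|_m\le11\gamma,\qquad\|X_3\|_m\le92\gamma\sqrt m .$$

*Proof.* Since $|H|\le\Lambda/\kappa^2$, we have $\rho|H|\le m$. Each of $|J|$ and $X_1/\kappa^2$ is a sum $Z$ of independent $[0,1]$-valued variables with $\mathbb EZ\le m$. Such a sum satisfies $\mathbb Ee^Z\le e^{2m}$, which gives the tail bound for $|J|$. The inequality $Z^m\le(m/e)^me^Z$ gives $\|Z\|_m\le em$, which is the bound for $X_1$.

For $X_2$, let $\bar a=\sum_{u\notin H}a_u$. Then
$$\|\bar a\|\le\sqrt\Lambda+\sum_{u\in H}\|a_u\|\le2\Lambda/\kappa ,$$
so $\rho\|\bar a\|\le2\gamma$. It follows that $\mathbb EX_2\le\rho\|\bar a\|+\sqrt{\rho\Lambda}\le3\gamma$. Apply Proposition 2.2 to the indicators of membership in $U$. Here $V\le X_1+\rho\Lambda$, so $\|\sqrt V\|_m\le2\gamma/\sqrt m$. Hence $\|X_2\|_m\le3\gamma+8\gamma$.

For $X_3$, the zero diagonal and (3) give
$$|\mathbb EX_3|=\rho^2\big|(\mathbf 1-\mathbf 1_H)^\top\theta\mathbf 1_{[n]\setminus H}\big|\le\rho\big(1+\sqrt{|H|}\big)\cdot\rho\|\bar a\|\le4\gamma^2 .$$
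The last step uses $\rho\le\gamma$ and $\rho^2|H|\le\rho m\le\gamma^2$. Changing the membership of $u$ changes $X_3$ by at most $2|(\theta\mathbf 1_L)_u|$. So Proposition 2.2 applies with $V\le4X_2^2$, and $\|X_3\|_m\le4\gamma^2+88\gamma\sqrt m$. $\square$

Let $\varphi$ agree with $\theta$ on the pairs that meet $L$, and be zero elsewhere. Let $D=\langle\varphi,x^{(k)}\rangle$, and let $\mathcal E$ be the event $|J|\le3m$.

**Claim 4.7.** *If $\gamma$ is a sufficiently small absolute constant, then $\|D\cdot\mathbb 1_{\mathcal E}\|_m\le m/e^2$ for every $k$.*

*Proof.* Condition on a batch $U$ for which $\mathcal E$ holds. The distribution of $x^{(k)}$ is invariant under permutations that preserve $U$. We may therefore apply Lemma 4.3 with the blocks $L$, $J$, and $O$.

For $u\in L$, we have $\varphi_u=\theta_u$ and $|\theta_u^\top\mathbf 1_J|\le\sqrt{3m}\,\|\theta_u\|$. Also, $\theta_u^\top\mathbf 1_O=r_u-\theta_u^\top\mathbf 1_L-\theta_u^\top\mathbf 1_J$. Hence
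$$\ell_u\le6\sqrt m\,\|a_u\|+2|(\theta\mathbf 1_L)_u| .$$
For $u\notin L$, the row $\varphi_u$ is supported on $L$, so $\ell_u=\|\varphi_u\|+|(\theta\mathbf 1_L)_u|$. Since $\sum_{u\notin L}\|\varphi_u\|^2\le X_1$, we obtain
$$\|\ell\|\le7\sqrt{mX_1}+2X_2 .$$

A block sum of $\varphi$ vanishes unless one of its two blocks is $L$. By (3), the remaining ones satisfy
$$|\mathbf 1_L^\top\varphi\mathbf 1_L|=|X_3|,\qquad|\mathbf 1_J^\top\varphi\mathbf 1_L|\le\sqrt{3m}\,X_2,\qquad|\mathbf 1_O^\top\varphi\mathbf 1_L|\le|X_3|+(1+\sqrt{3m})X_2 .$$
Lemma 4.3 now gives
$$\mathbb E\big[|D|^m\mid U\big]^{1/m}=O\big(m\sqrt{mX_1}+mX_2+|X_3|\big).$$
Take the $m$-norm over $U$ and apply Claim 4.6. The result is $O(\gamma m)$ with an absolute implied constant, so a small enough $\gamma$ proves the claim. $\square$

*Proof of Lemma 4.5.* We have $\chi_\theta(x^{(k)})=\chi_{\theta-\varphi}(x^{(k)})\,e^{\mathrm iD}$. Define the truncated expansion
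$$\Phi=\mathbb 1_{\mathcal E}\cdot\chi_{\theta-\varphi}(x^{(k)})\sum_{h=0}^{m-1}\frac{(\mathrm iD)^h}{h!}.$$
By Taylor's theorem, Claims 4.6 and 4.7, and $m!\ge(m/e)^m$,
$$\big|\mathbb E\chi_\theta(x^{(k)})-\mathbb E\Phi\big|\le\Pr[|J|>3m]+\frac{\mathbb E\big[|D|^m\mathbb 1_{\mathcal E}\big]}{m!}\le2e^{-m}.$$
It remains to show that $\mathbb E\Phi$ is a polynomial in $1/k$.

Condition on $U$, on the partition of $O$, and on the restriction of $\sigma$ to $O$. The distribution of these data does not depend on $k$, and they determine all labels in $O$. We may assume that $\mathcal E$ holds, since otherwise $\Phi=0$.

The factor $\chi_{\theta-\varphi}$ now depends only on the labels in $J$. Each monomial of $D^h$ depends on at most $2h$ labels in $U$. So $\Phi$ is a sum of functions that do not depend on $k$, each involving the labels of a set $W\subseteq U$ with $|W|\le5m$.

Given the partition that the coloring induces on $W$, its parts receive distinct uniform labels from $[n]\setminus\sigma(O)$. This conditional distribution does not depend on $k$. A given partition of $W$ into $b$ parts has probability
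$$\frac{k(k-1)\cdots(k-b+1)}{k^{|W|}}=z^{|W|-b}\prod_{h=0}^{b-1}(1-hz),\qquad z=1/k .$$
This is a polynomial in $z$ of degree at most $|W|$. At $z=0$, it equals one for the partition into singletons and zero for all others, so it also covers $k=\infty$. Summing over partitions and removing the conditioning proves the lemma. $\square$

**Finalizing the proof of Theorem 2.** Let $\widetilde F(x)=\mathbb EF(\mathsf{Noise}(x))$, which lies in $[0,1]$. Put $d=5m$ and $\zeta=4\cdot2^Se^{-m}\le1$.

Fix a step $j$. Apply Lemma 4.1 to each frequency of $F$, apply Lemma 4.5 to each resulting frequency, and take real parts. We obtain a real polynomial $P$ of degree at most $d$ such that
$$\big|\mathbb E\widetilde F(x^{(k)})-P(1/k)\big|\le\zeta\qquad\text{for all }k\in\{1,2,\dots\}\cup\{\infty\}.$$
In particular, $|P(1/k)|\le2$ for all $k$.

Let $A$ be the maximum of $|P|$ on $[0,1/(4d^2)]$. By Proposition 2.3, $|P'|\le8d^4A$ on this interval. Every point of the interval is within $1/(16d^4)$ of some point $1/k$ in it. Hence $A\le2+A/2$, so $A\le4$ and $|P'|\le32d^4$ on the interval.

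Now take $k=|K_j|\ge q/(2T)\ge4d^2$. The expectations of $\widetilde F$ on hybrids $j-1$ and $j$ differ by at most $2\zeta+64d^4T/q$. Summing over the $T$ steps gives
$$\big|\mathbb E\widetilde F(G^\sigma)-\mathbb E\widetilde F(G^\xi)\big|\le2T\zeta+\frac{64d^4T^2}{q}=O\!\left(\frac{m^3\,2^Se^{-m}}{\delta^2}\right)+O\!\left(\frac{m^{10}}{\delta^4q}\right).$$
The first term is at most $\eta/2$ for large enough $C_1$. The second is then at most $\eta/2$ for large enough $C$. $\square$

## 5 A Lower Bound for Graph Editing Problems

In this section, we prove Results 2 and 3. Let $H(t)$ be the graph obtained from $H$ by replacing each vertex with an independent set of $t$ copies. Write $\bar f(H)=f(H)/|V(H)|^2$.

**Definition 5.1.** A cost function $f$ is *scalable* if every $k$-vertex graph $H$ satisfies the following conditions.

1. $f(H)\le k^2$.
2. If $k\ge2$, deleting a vertex changes $f(H)$ by at most $k$.
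3. $|f(H(t))-t^2f(H)|\le t^2k$ for every $t\ge1$.

**Theorem 3.** *For a scalable cost function $f$, the following are equivalent. Each statement is required for all $n$ and all $\delta\in(0,1/2]$, with success probability at least $2/3$ on every graph.*

*(a) A dynamic streaming algorithm gives a $(1,\delta n^2)$-approximation with $ps\le n^{1/25}\cdot\mathrm{poly}(1/\delta)$.*

*(b) For some $q\le\min\{n,\mathrm{poly}(1/\delta)\}$, a uniform $q$-set $Q$ satisfies $|\bar f(G[Q])-\bar f(G)|\le\delta$.*

*(c) A single-pass dynamic streaming algorithm gives a $(1,\delta n^2)$-approximation with $\mathrm{poly}(1/\delta)\cdot\log n$ bits.*

The main step shrinks the graph from $n$ vertices to about $\sqrt n$ vertices with polynomially small error.

**Lemma 5.2.** *Assume (a). There are constants $\tau,K,n_0>0$ such that, for every graph $G$ on $n\ge n_0$ vertices and a uniform set $Q$ of $\lceil\sqrt n\rceil$ vertices,*
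$$\Pr\big[|\bar f(G[Q])-\bar f(G)|>Kn^{-\tau}\big]\le Kn^{-\tau}.$$

*Proof.* Choose $b\ge1$ so that (a) holds with $ps\le n^{1/25}\delta^{-b}$. Let $\tau=1/(200b)$ and $\delta=\eta=n^{-\tau}$. Taking the median of $O(\log n)$ parallel runs reduces the failure probability to $\eta$.

For the resulting algorithm, Theorem 2 requires only
$$O\big(n^{0.4+10b\tau+5\tau}\log^{10}n\big)=o(\sqrt n)$$
vertices. So (1) holds with $q=\lceil\sqrt n\rceil$ once $n$ is large.

Consider the algorithm's answer on $\mathsf{Stream}(\mathsf{Noise}(G^\xi))$. By (1), it is within $2\delta n^2$ of $f(G)$ with probability $1-O(\eta)$. By correctness on this same stream, it is within $2\delta n^2$ of $f(G^\xi)$ with probability $1-O(\eta)$. Hence $|\bar f(G^\xi)-\bar f(G)|\le4\delta$ with probability $1-O(\eta)$.

Let $H=G[\{v_1,\dots,v_q\}]$ and $t=\lfloor n/q\rfloor$. We can turn $G^\xi$ into $H(t)$ by first deleting and then adding vertices, in $\sum_i\big||c^{-1}(i)|-t\big|$ operations. The expected number of operations is at most $\sqrt{nq}+q=O(n^{3/4})$. So it is at most $n^{7/8}$ with probability $1-O(n^{-1/8})$. Each operation changes $f$ by at most $n$.

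Finally, Definition 5.1 gives $f(H(t))/n^2=\bar f(H)\pm O(1/q+q/n)$. Since $\tau<1/8$, these estimates prove the lemma. $\square$

**Finalizing the proof of Theorem 3.** Statement (b) implies (c): store the sample for accuracy $\delta/2$ and output $(\bar f(G[Q])+\delta/2)n^2$. Statement (c) clearly implies (a).

Assume (a), and apply Lemma 5.2 repeatedly until at most $n_*\ge\max\{n_0,16\}$ vertices remain. The number of vertices falls by at least half in each step. So the total error and the total failure probability are each at most $Kn_*^{-\tau}/(1-2^{-\tau})$. Some $n_*=\mathrm{poly}(1/\delta)$ makes this at most $\min\{\delta,1/3\}$. A uniform subset of a uniform subset is uniform, so (b) follows. $\square$

We now turn to editing. A property is *hereditary* if it is closed under taking induced subgraphs. It is *closed under blow-ups* if it is preserved by $H\mapsto H(t)$ for all $t$, or by the analogous operation with cliques for all $t$. We use two known results.

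**Proposition 5.3** ([CS26, Theorem 2]). *If a graph property is testable with $\mathrm{poly}(1/\delta)$ adjacency queries, then its edit distance can be estimated to within $\delta n^2$, with probability at least $2/3$, using $\mathrm{poly}(1/\delta)$ adjacency queries.*

**Proposition 5.4** ([Alo02, AF15]). *Triangle-freeness and perfectness are not easily testable.*

**Theorem 4.** *Let $\mathcal P$ be a nonempty hereditary property closed under blow-ups, and let $f$ be the edit distance to $\mathcal P$. Then $f$ is scalable, and the statements of Theorem 3 hold if and only if $\mathcal P$ is easily testable. In particular, they fail for triangle-free graphs and for perfect graphs.*

*Proof.* The function $f$ is a cost function, and $f(H)\le k^2$ for every $k$-vertex graph $H$.

Blowing up a member of $\mathcal P$ closest to $H$ shows that $f(H(t))\le t^2f(H)+k\binom t2$. Conversely, take any $Y\in\mathcal P$ on the vertex set of $H(t)$, and choose one random copy of each vertex of $H$. The chosen copies induce a member of $\mathcal P$ whose expected distance from $H$ is at most $\mathrm{dist}(Y,H(t))/t^2$. Hence $f(H(t))\ge t^2f(H)$.

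Heredity gives $f(H-v)\le f(H)$. Any member of $\mathcal P$ can be extended by a twin of one of its vertices, so $f(H)\le f(H-v)+k$. Thus $f$ is scalable.

Suppose (b) holds and $f(G)\ge2\delta n^2$. With probability at least $2/3$ we have $f(G[Q])>0$, which means $G[Q]\notin\mathcal P$. By heredity, this remains true for larger samples. So $\mathcal P$ is easily testable.

Suppose instead that $\mathcal P$ is easily testable. Run the estimator of Proposition 5.3 on a uniformly relabeled copy of $G$. As in [GT03], each new vertex it touches can be taken to be the next vertex of a random sample. It is therefore a $\mathrm{poly}(1/\delta)$-sample algorithm, which gives (c).

Triangle-free graphs and perfect graphs are hereditary and closed under blow-ups, the latter by Lovász's replication lemma. The last assertion now follows from Proposition 5.4. $\square$
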